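# The ultimate range of quantum asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum local asymptotic normality identifies $n$ copies of a qudit state with a Gaussian shift family, on parameter sets that shrink as $n$ grows. In classical statistics, variance stabilization extends the identification to fixed sets. We give a necessary and sufficient condition for such an extension in the quantum case, for $C^1$ models of full-rank states on compact convex sets with non-empty interior. The number of modes, the covariance and the displacement map may depend arbitrarily on $n$, provided that the covariance does not depend on the unknown parameter. For a D-invariant model, we prove that the Le Cam distance to all such families stays bounded away from zero, unless the D-matrix vanishes identically. Hence, around a point with non-zero D-matrix, the equivalence that Yang, Chiribella and Hayashi stated for local radius $n^x$, $x<1/9$, has vanishing error exactly for radii $o(\sqrt n)$. No reparametrization or enlargement of the Gaussian system overcomes this limit. By contrast, every one-parameter model and every model of real density matrices is globally Gaussian, with a number of modes that may grow with $n$. We also settle the question for qubit models and for models in which no ratio of distinct eigenvalues is constant on an open set, and we construct a globally Gaussian qutrit model with incompatible parameters.

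## 1. Introduction.

Many asymptotic problems in quantum statistics are solved by replacing identically prepared systems with a Gaussian system, of which only the displacement is unknown. This replacement is called quantum local asymptotic normality (Q-LAN). In its strong form, it provides channels in both directions between $\rho_{t_0+s/\sqrt n}^{\otimes n}$ and a Gaussian state displaced linearly in $s$, with a trace-norm error that vanishes uniformly for $|s|\le R_n$.

The admissible radius $R_n$ measures how much must be known about the state in advance. Guţă, Janssens and Kahn [2] reached $R_n=n^x$ with $x<1/4$ for qubits, and Kahn and Guţă [3] reached $x<1/9$ for qudits with non-degenerate spectrum. Yang, Chiribella and Hayashi [1, Theorem 3] carried the latter range over to all D-invariant models, a class that contains the full qudit model and all unitary orbits. Their estimator attains the Holevo bound globally, but the Gaussian approximation behind it is local. So are the versions of Q-LAN for pure states [4] and low-rank states [5], and the weak versions [6, 7].

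Classically, locality can be removed. A sample of size $n$ from a probability vector $p$ is asymptotically equivalent to one observation of $N(2\sqrt{np},I)$, uniformly over all $p$ bounded away from zero [9, 10]. The nonlinear map $p\mapsto2\sqrt p$ makes the covariance independent of $p$. We ask whether the theorem of [1] can be improved in the same way: is $\rho_t^{\otimes n}$ equivalent, on a *fixed* set of parameters, to a Gaussian state of known covariance with some displacement $f_n(t)$? If so, we call the model *globally Gaussian*. To our knowledge, this question has not been answered before.

We treat $C^1$ models of full-rank qudit states on compact convex sets. Our main result is negative. A D-invariant model is globally Gaussian only if its D-matrix vanishes, whatever the number of modes, their temperatures and the maps $f_n$ (Theorem 3). Storing such an ensemble in a Gaussian shift family and retrieving it therefore costs a constant fraction of the copies. The obstruction is finer than non-commutativity, since the model of all full-rank *real* density matrices is globally Gaussian (Theorem 2). It is also distinct from incompatibility of the parameters, as a qutrit example will show.

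Both theorems follow from a criterion that turns the question into an embedding problem for a family of Fisher information matrices (Theorem 1). Its proof uses the two-step globalization of classical statistics [9] and a comparison of Gaussian families. The closest result on the latter is due to Yamaguchi and Tajima [8, Appendix H], who characterize exact convertibility of linear Gaussian shift models by Fisher information. We need approximate conversion, on finite parameter sets and with unboundedly many modes.

For real models the embedding problem is solved by the spirals of Nash [11]. For D-invariant models it becomes holomorphic, and it is obstructed by a rigidity of the kind found by Calabi [12] and developed in [13–15]. We prove the version needed here, which allows arbitrary real weights and a target of unbounded dimension.

| Term | Notation | Definition |
|---|---|---|
| Commutation operator | $A_t$ | Eq. (1) |
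| Fisher information matrix with weight $h$ | $J_t^h$ | Eq. (2) |
| Gaussian state | $G_A[y]$ | Eq. (3) |
| Le Cam distance | $\Delta$ | Section 2.3 |
| Distance to all Gaussian shift families | $\mathsf d_n(K)$ | Eq. (7) |

*Table 1. Notation.*

Section 2 fixes the setting and Section 3 compares Gaussian families. The criterion is derived in Section 4. Sections 5, 6 and 7 apply it to real models, D-invariant models and models with varying spectrum. Section 8 contains applications, and Section 9 concludes.

*Remark on the notation.* Inner products are antilinear in the first argument. Real linear maps are extended to complexifications without comment, and $Y^T$ is the adjoint of a real map $Y$. The letter $h$ always denotes a continuous function on $[-1,1]$.

## 2. Qudit models and Gaussian states families

### 2.1 Models and Fisher information matrices

A *model* is an injective $C^1$ map $t\mapsto\rho_t$, with linearly independent partial derivatives, from an open set $\Theta\subset\mathbb R^k$ to the invertible density matrices on $\mathbb C^d$. Degenerate eigenvalues are allowed. Throughout, $K\subset\Theta$ is compact and convex, with non-empty interior.

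Let $\mathsf H_t$ be the real space of Hermitian matrices $X$ with $\operatorname{Tr}\rho_tX=0$, with inner product $\operatorname{Re}\operatorname{Tr}\rho_tXX'$. The symmetric logarithmic derivatives (SLDs) $L_j\in\mathsf H_t$ solve $2\partial_j\rho_t=\rho_tL_j+L_j\rho_t$. Put $Y_ts=\sum_js_jL_j$. Write $\rho_t=\sum_a\lambda_aP_a$ with $\lambda_1>\dots>\lambda_r$, and define on the complexification of $\mathsf H_t$

$$
A_tX=\sum_{a,b}u_{ab}P_aXP_b,\qquad u_{ab}=\frac{\lambda_b-\lambda_a}{\lambda_b+\lambda_a}.\tag{1}
$$

This operator is Hermitian, $\|A_t\|<1$, and $\operatorname{Tr}\rho_tX^\dagger X'=\langle X,(I+A_t)X'\rangle$. The real operator $\mathcal D_t=2iA_t$ is Holevo's commutation operator [16]. The model is *D-invariant* on $K$ if $\mathcal D_t$ preserves the span of the SLDs for every $t\in K$.

Define $J^h_t=Y_t^Th(A_t)Y_t$. For $v\in\mathbb C^k$ and $\partial_v=\sum_jv_j\partial_j$, this means

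$$
v^\dagger J_t^hv=\sum_{a,b}\frac{2h(u_{ab})}{\lambda_a+\lambda_b}\,\|P_a(\partial_v\rho_t)P_b\|_2^2 .\tag{2}
$$

The choice $h=1$ gives the SLD Fisher information. The choice $h(u)=u$ gives $-\frac i2D_t$, where $(D_t)_{jl}=i\operatorname{Tr}\rho_t[L_j,L_l]$ is the *D-matrix*. If $h(u)=1/(1+u)$ on the spectrum of $A_t$, we get the right logarithmic derivative Fisher information $\tilde J_t$.

For real $h$, complex conjugation of $J_t^h$ replaces $h(u)$ by $h(-u)$. The matrix $J^h_t$ is continuous in $t$ for polynomial $h$, and hence for every $h$.

### 2.2 Gaussian shift families

A *Gaussian system* is a finite-dimensional Euclidean space $\mathsf H$ with an operator $A=iS$, where $S$ is real, skew-symmetric and of norm at most one. Its Weyl operators and Gaussian states satisfy

$$
W(\xi)W(\eta)=e^{-i\langle\xi,S\eta\rangle}W(\xi+\eta),\qquad G_A[y](W(\xi))=e^{i\langle y,\xi\rangle-|\xi|^2/2}.\tag{3}
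$$

The state $G_A[y]$ is a product of classical normal variables, one for each dimension of $\ker S$, and of displaced thermal modes, one for each pair $\pm u$ of non-zero eigenvalues of $A$. The inverse temperature $\beta$ is given by $u=\tanh(\beta/2)$, and $u=1$ corresponds to a coherent state. Every classical-quantum Gaussian state with invertible real covariance takes this form after a linear change of variables.

We use two standard facts.

**(G1)** If $T:\mathsf H\to\mathsf H'$ is real linear, $b\in\mathsf H'$ and $I+A'\ge T(I+A)T^T$, then one channel maps $G_A[y]$ to $G_{A'}[Ty+b]$ for all $y$ [17].

**(G2)** For $0<\alpha<1$,

$$
\operatorname{Tr}G_A[y]^\alpha G_A[0]^{1-\alpha}=e^{-\langle y,k_\alpha(A)y\rangle},\qquad
k_\alpha\!\left(\tanh\tfrac\beta2\right)=\frac{\cosh\frac\beta2-\cosh\left((\alpha-\frac12)\beta\right)}{4\tanh\frac\beta2\,\sinh\frac\beta2}.\tag{4}
$$

Here $k_\alpha$ is extended continuously by $k_\alpha(0)=\alpha(1-\alpha)/2$ and $k_\alpha(\pm1)=1/4$. Formula (4) follows mode by mode, because two thermal states with mean photon numbers $N,N'$ and relative amplitude $z$ have overlap $(1+N+N')^{-1}e^{-|z|^2/(1+N+N')}$.

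We have $1/8\le k_{1/2}\le1/4$. Since $\|\omega-\omega'\|_1^2\le4-4(\operatorname{Tr}\sqrt\omega\sqrt{\omega'})^2$ for states, it follows that

$$
\|G_A[y]-G_A[y']\|_1\le2|y-y'|.\tag{5}
$$

One system will be used repeatedly. For $u\in[-1,1]$, let $\mathbb C^N_u$ be $\mathbb C^N$ regarded as a real space, with $Sx=-iux$. In terms of the complex inner product of $\mathbb C^N$,

$$
x^Th(A)x'=\tfrac12h(u)\langle x,x'\rangle+\tfrac12h(-u)\overline{\langle x,x'\rangle}.\tag{6}
$$

### 2.3 Local and global asymptotic normality

The *Le Cam distance* $\Delta(\omega_t,\omega'_t\mid t\in T)$ is the infimum of all $\delta$ for which there are channels in both directions, independent of $t$, that convert the two families with trace-norm error at most $\delta$ for all $t\in T$.

**Definition 1.** Let

$$
\mathsf d_n(K)=\inf_{\mathsf H,A,f}\Delta\big(\rho_t^{\otimes n},G_A[f(t)]\;\big|\;t\in K\big),\tag{7}
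$$

where the infimum runs over all Gaussian systems and all maps $f:K\to\mathsf H$. The model is *globally Gaussian on $K$* if $\mathsf d_n(K)\to0$.

No regularity is imposed on $f$. The property clearly passes to subsets of $K$.

As a tool, we need Q-LAN on bounded local sets.

**Proposition 1 (Q-LAN on bounded sets).** For every $L<\infty$,

$$
\sup_{t\in K}\Delta\big(\rho^{\otimes n}_{t+s/\sqrt n},G_{A_t}[Y_ts]\;\big|\;|s|\le L\big)\to0 .
$$

For non-degenerate spectra this is due to Kahn and Guţă [3]. Appendix A gives a proof that covers degenerate spectra too. In a D-invariant model, the orthogonal complement of the SLDs carries a tensor factor independent of $s$. Discarding it turns $G_{A_t}[Y_ts]$ into the family $G[s,\tilde J_t^{-1}]$ of [1].

## 3. Comparison of Gaussian families

The two lemmas of this section show that the matrices $Y^Th(A)Y$ govern convergence in Le Cam distance. The dimension of $\mathsf H_n$ may diverge in both.

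**Lemma 1.** Let $Y_n:\mathbb R^k\to\mathsf H_n$ and $Y:\mathbb R^k\to\mathsf H$ be linear, and let $\|A\|<1$. Suppose that $Y_n^Th(A_n)Y_n\to Y^Th(A)Y$ for every $h$. Then, for every $L$,

$$
\Delta\big(G_{A_n}[Y_ns],G_A[Ys]\;\big|\;|s|\le L\big)\to0 .
$$

*Proof.* After discarding a factor independent of $s$, we may assume that $\mathsf H$ has a basis of vectors $b_l=S^{j_l}Ys_l$. Fix $u_*$ with $\|A\|<u_*<1$. Choose an even real continuous function $\chi$, supported in $[-u_*,u_*]$ and equal to one on the spectrum of $A$. Define the real map

$$
U_nb_l=\chi(A_n)S_n^{j_l}Y_ns_l .
$$

Taking matrix elements in the basis $(b_l)$, the hypothesis gives $U_n^Th(A_n)U_n\to h(A)$ for every $h$, and $U_n^TY_n\to Y$. Expanding the square then gives $|U_nYs-Y_ns|\to0$.

Fix $c\in(0,1)$. The operator $I+A_n$ is invertible on the spectral subspace $|A_n|\le u_*$, which contains the range of $U_n$. Since $I+A>0$, for large $n$ we have

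$$
c^2U_n^T(I+A_n)U_n\le I+A,\qquad c^2U_n^T(I+A_n)^{-1}U_n\le(I+A)^{-1}.
$$

The second inequality is equivalent to $c^2U_n(I+A)U_n^T\le I+A_n$. Thus (G1) applies to both $cU_n^T$ and $cU_n$. By (5), both channels have error at most $2(1-c)L\|Y\|+o(1)$. Let $c\to1$. ∎

**Lemma 2.** Let $\|A\|<1$. Let $y_a\in\mathsf H$ and $y_a^n\in\mathsf H_n$ for $a=0,\dots,p$, with $y_0=0$ and $y_0^n=0$. If $\Delta(G_{A_n}[y^n_a],G_A[y_a]\mid0\le a\le p)\to0$, then

$$
\langle y_a^n,h(A_n)y_b^n\rangle\to\langle y_a,h(A)y_b\rangle\qquad\text{for all }a,b,h.
$$

*Proof.* Write the two sides as $\int h\,d\mu^n_{ab}$ and $\int h\,d\mu_{ab}$. The measures $\mu^n$ and $\mu$ take values in the positive semidefinite matrices, and the reflection $u\mapsto-u$ acts on them by complex conjugation.

**Step 1: Diagonal entries.** The quantity $\operatorname{Tr}\omega^\alpha\omega'^{1-\alpha}$ does not decrease under channels [18]. It is uniformly continuous in trace norm, by Hölder's inequality and the bound $\|\omega^\alpha-\omega'^\alpha\|_{1/\alpha}\le\|\omega-\omega'\|_1^\alpha$ [19]. It is therefore continuous in Le Cam distance, and (4) yields

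$$
\int k_\alpha\,d\mu^n_{aa}\to\int k_\alpha\,d\mu_{aa}\qquad(0<\alpha<1).
$$

Taking $\alpha=1/2$ shows that the $\mu^n$ are bounded. Let $\mu'$ be the weak limit of a subsequence. It suffices to prove $\mu'=\mu$.

A finite symmetric measure $\nu$ on $[-1,1]$ is determined by the integrals $\int k_\alpha\,d\nu$. Indeed,

$$
-\frac{d^2}{d\alpha^2}\int k_\alpha\,d\nu=\int_{(-1,1)}e^{(\alpha-1/2)\beta}\,\frac{\beta^2}{4\tanh\frac\beta2\,\sinh\frac\beta2}\,d\nu
$$

is a moment generating function, which determines $\nu$ on $(-1,1)$. The integral of $k_{1/2}$ then determines the mass at $\pm1$. Hence $\mu'_{aa}=\mu_{aa}$. By positivity, $\mu'$ is supported on a finite subset of $(-1,1)$.

**Step 2: Reduction to exact equivalence.** Give the vectors of real polynomials $P=(P_a(x))_a$ the real semi-inner product $\int P(-iu)^\dagger d\mu'(u)P'(-iu)$. The quotient by the null vectors is a finite-dimensional Gaussian system, with $S'$ given by multiplication by $x$ and $\|A'\|<1$. The constant unit vectors $y'_a$ have spectral measure $\mu'$. Lemma 1 and the triangle inequality give

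$$
\Delta(G_{A'}[y'_a],G_A[y_a]\mid0\le a\le p)=0.\tag{8}
$$

**Step 3: Off-diagonal entries.** Write $\omega_a=G_A[y_a]$. For $c\in\mathbb C^{p+1}$ and $\lambda>0$, let

$$
\mathcal F_\lambda(c)=\sup_B\Big\{2\operatorname{Re}\sum_a\bar c_a\omega_a(B)-\omega_0(B^\dagger B)-\lambda\,\omega_0(BB^\dagger)\Big\},
$$

where $B$ ranges over the algebra of bounded observables. Pull a fixed $B$ back through the channels in (8), and use the Schwarz inequality $\Lambda(B)^\dagger\Lambda(B)\le\Lambda(B^\dagger B)$. This shows that the two families in (8) have the same function $\mathcal F_\lambda$.

We evaluate it in the GNS representation of the faithful state $\omega_0$, with cyclic vector $\Omega$. By (3), the vectors $\psi(\xi)=e^{|\xi|^2/2}W(\xi)\Omega$ extend holomorphically to complex $\xi$, with

$$
\langle\psi(\xi),\psi(\eta)\rangle=e^{\langle\xi,(I+A)\eta\rangle}.
$$

Hence $\omega_a(B)=\langle\psi_a,B\Omega\rangle$ for $\psi_a=\psi(-i(I+A)^{-1}y_a)$.

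Let $\mathsf M$ be the modular operator. The vectors $B\Omega$ form a core for $\mathsf M^{1/2}$, and $\|\mathsf M^{1/2}B\Omega\|^2=\omega_0(BB^\dagger)$. Therefore

$$
\mathcal F_\lambda(c)=\sum_{a,b}\bar c_ac_b\langle\psi_a,(I+\lambda\mathsf M)^{-1}\psi_b\rangle .
$$

These resolvents determine $\langle\psi_a,\mathsf M^{i\tau}\psi_b\rangle$ for real $\tau$. The modular group of a thermal mode rotates it by the angle $\beta\tau$, so that $\mathsf M^{i\tau}\psi(\xi)=\psi\big((\frac{I-A}{I+A})^{i\tau}\xi\big)$. It follows that

$$
\langle\psi_a,\mathsf M^{i\tau}\psi_b\rangle=\exp\sum_u\Big(\frac{1-u}{1+u}\Big)^{i\tau}\frac{\mu_{ab}(\{u\})}{1+u}.
$$

By continuity in $\tau$, the exponents for $\mu$ and $\mu'$ differ by a constant in $2\pi i\mathbb Z$. Thus the masses at all $u\ne0$ agree. The masses at $u=0$ are real, so they agree as well. ∎

## 4. Criterion for global asymptotic normality

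### 4.1 Global conversion via local conversion

**Lemma 3.** Let $F:K\to\mathsf H$ be injective and $C^1$, with $M^{-1}I\le dF_t^TdF_t\le MI$. For $0<\epsilon<1/4$ and $L=\epsilon^{-3/4}$,

$$
\limsup_n\Delta\big(\rho_t^{\otimes n},G_A[\sqrt nF(t)]\,\big|\,t\in K\big)\le C\epsilon^{1/4}+\sup_{t\in K}\Delta\big(G_{A_t}[Y_ts],G_A[dF_ts]\,\big|\,|s|\le L\big).\tag{9}
$$

Moreover, $\lfloor(1-\epsilon)n\rfloor$ copies of $\rho_t$ can be converted into $n$ copies, uniformly on $K$, with limiting error at most $C\epsilon^{1/4}$. The constant $C$ depends only on $M$ and on the model on $K$, and it remains valid when $K$ is made smaller.

*Proof.* **Step 1: Localization.** Put $n_1=\lceil\epsilon n\rceil$ and $n_2=n-n_1$. From either family we extract an estimate $\hat t$, with values in a finite $n^{-1}$-net of $K$, such that

$$
\limsup_n\,\sup_{t\in K}\Pr\{\sqrt{n_1}\,|\hat t-t|>\epsilon^{-1/4}\}\le C\sqrt\epsilon.\tag{10}
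$$

We also retain, independently of $\hat t$, the same family with $n_2$ in place of $n$.

For qudits, apply a fixed informationally complete measurement to each of $n_1$ copies. Choose the net point whose probability vector is closest to the observed frequencies. The inverse of $t\mapsto\rho_t$ is Lipschitz on the image of $K$, so (10) follows from Chebyshev's inequality.

For the Gaussian family, (G1) and $I+A\le2I$ allow us to produce

$$
G_A[\sqrt{n_2}F(t)]\otimes N\big(\sqrt{n_1/2}\,F(t),I\big).
$$

Choose the net point whose mean is closest to the classical observation. Let $\zeta$ be the standard normal noise, and put $v=\sqrt{n_1/2}\,(F(\hat t)-F(t))$. Minimality gives $|v|^2\le2\langle v,\zeta\rangle+o_P(1)$, where $o_P(1)$ tends to zero in probability uniformly in $t$.

Since $F$ is a fixed embedding, $\sqrt{n_1}(\hat t-t)$ is tight, and so $v=\sqrt{n_1/2}\,dF_t(\hat t-t)+o_P(1)$. Consequently $|v|\le2|\Pi\zeta|+o_P(1)$, where $\Pi$ projects onto the $k$-dimensional range of $dF_t$. This proves (10) with a constant depending only on $k$ and $M$.

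**Step 2: Local conversion.** Outside the event in (10), the vector $s=\sqrt n(t-\hat t)$ has norm at most $L$. Call $G_{A_{\hat t}}[Y_{\hat t}s]$ and $G_A[dF_{\hat t}s]$ the tangent families at $\hat t$. For $|s|\le L$, each of our two families is within Le Cam distance $o(1)$ of its tangent family. For qudits this is Proposition 1. For the Gaussian family it follows from a displacement, the uniform differentiability of $F$, and (5).

Convert the retained system into its tangent family, which then has parameter $\sqrt{n_2/n}\,s$. By (5), replacing this parameter by $s$ costs at most $C\epsilon L=C\epsilon^{1/4}$. Pass to the other tangent family, and from there to the other family with index $n$. Adding the errors gives (9).

For the last assertion, take $n_2=n-2n_1$ and return from the qudit tangent family directly to $n$ qudits. ∎

### 4.2 The criterion

For a $C^1$ map $Z:K\to\mathbb C^N$, let $\operatorname{Gr}(Z)$ be the field of matrices $\langle\partial_iZ,\partial_jZ\rangle$. A *Gram limit* is a uniform limit on $K$ of such fields, with $N$ allowed to vary.

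**Theorem 1 (Criterion for global asymptotic normality).** The following are equivalent.

1. The model is globally Gaussian on $K$.
2. $\liminf_n\mathsf d_n(K)=0$.
3. For every $h\ge0$, the field $t\mapsto J_t^h$ is a Gram limit on $K$.

*Proof.* Clearly 1 implies 2.

*Achievability part (3 implies 1).* For an integer $m\ge1$, let $h_{-m},\dots,h_m$ be the piecewise linear partition of unity on $[-1,1]$ with nodes $u_l=l/m$. Choose maps $Z_l$ with $\|\operatorname{Gr}(Z_l)-J^{h_l}\|\le m^{-2}$ on $K$, and regard $Z_l$ as a map into $\mathbb C^{N_l}_{u_l}$. Append $k$ classical variables and set

$$
F_m(t)=(Z_{-m}(t),\dots,Z_m(t),t/m).
$$

This map is injective. Let $A_m$ be the operator of the combined system. By (6),

$$
dF_m^Th(A_m)dF_m=\frac12\sum_l\Big[h(u_l)J^{h_l}+h(-u_l)\overline{J^{h_l}}\Big]+O(1/m)\longrightarrow J^h
$$

uniformly on $K$. Taking $h=1$ shows that one constant $M$ works in Lemma 3 for all large $m$.

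Whenever $t_m\to t$ along a subsequence, Lemma 1 shows that the tangent families at $t_m$ of the model and of $F_m$ both converge to $G_{A_t}[Y_ts]$. By compactness, the supremum in (9) tends to zero as $m\to\infty$, for fixed $\epsilon$. Thus $\limsup_n\mathsf d_n(K)\le C\epsilon^{1/4}$ for every $\epsilon$.

*Converse part (2 implies 3).* Along a subsequence, choose systems $A_n$ and maps $f_n$ for which the distance in (7) tends to zero. Assume that $0$ is an interior point of $K$, and put $\mathsf N=\mathbb Z^k\cap[-3,3]^k$.

Consider lattice points $t_n\in n^{-1/2}\mathbb Z^k$ with $t_n+\mathsf N/\sqrt n\subset K$ and $t_n\to t$. Put

$$
y_s^n=f_n(t_n+s/\sqrt n)-f_n(t_n),\qquad s\in\mathsf N .
$$

By Proposition 1, the continuity of $J^h$ and Lemma 1, the family $G_{A_n}[y^n_s]$ converges to $G_{A_t}[Y_ts]$ in Le Cam distance. Lemma 2 gives

$$
\langle y_s^n,h(A_n)y^n_{s'}\rangle\to s^TJ_t^hs'.\tag{11}
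$$

We now interpolate. Choose a smooth function $\phi$, supported in $[-2,2]^k$, with

$$
\sum_{m\in\mathbb Z^k}\phi(x-m)=1,\qquad\sum_{m\in\mathbb Z^k}m\,\phi(x-m)=x .
$$

A product of tent functions convolved with an even bump has these properties. With $\theta_n=1-n^{-1/4}$, define

$$
F_n(t)=n^{-1/2}\sum_m\phi(\sqrt n\,\theta_nt-m)\,f_n(m/\sqrt n).
$$

By convexity, $\theta_nK$ is at distance at least $cn^{-1/4}$ from the complement of $K$. Hence $F_n$ is well defined on $K$ for large $n$.

Let $t'_n\to t$ in $K$. Write $\sqrt n\,\theta_nt'_n=\sqrt n\,t_n+x_n$, with $t_n$ a lattice point and $x_n\in[0,1)^k$. Differentiating the two identities for $\phi$ gives

$$
\partial_jF_n(t'_n)=\theta_n\sum_{s\in\mathsf N}\partial_j\phi(x_n-s)\,y_s^n,\qquad\sum_{s\in\mathsf N}\partial_j\phi(x_n-s)\,s=e_j .
$$

Together with (11) and compactness, this proves

$$
dF_n^Th(A_n)dF_n\to J^h\quad\text{uniformly on }K.\tag{12}
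$$

For $h\ge0$, the left side equals $\operatorname{Gr}(h(A_n)^{1/2}F_n)$. ∎

The converse part uses only finitely many values of each $f_n$. Allowing countably many modes with square-summable displacements therefore changes nothing, because (5) lets us truncate these values to finitely many modes.

## 5. Global asymptotic normality of real models

Call a model *infinitesimally real* on $K$ if $J_t^h$ is real for all real $h$ and all $t\in K$. Equivalently, $\langle L_i,\mathcal D_t^mL_j\rangle=0$ for all odd $m$. Every one-parameter model has this property, since $J^h_t$ is Hermitian. By (2), so does every model whose density matrices are real in a fixed basis.

**Theorem 2 (Real models).** A model that is infinitesimally real on $K$ is globally Gaussian on $K$.

*Proof.* For $h\ge0$, the field $J^h$ is continuous, real and positive semidefinite. Choose finitely many smooth real functions $a_\nu$ with $\sum_\nu a_\nu^2=1$ on $K$, each supported near a point $t_\nu\in K$. Write $J^h_{t_\nu}=\sum_j\ell_{\nu j}\ell_{\nu j}^T$ with real vectors $\ell_{\nu j}$. Following Nash [11], put

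$$
Z(t)=\frac1\omega\Big(a_\nu(t)\cos(\omega\,\ell_{\nu j}\cdot t),\;a_\nu(t)\sin(\omega\,\ell_{\nu j}\cdot t)\Big)_{\nu,j}.
$$

Then $\operatorname{Gr}(Z)=\sum_\nu a_\nu^2J^h_{t_\nu}+O(\omega^{-2})$. Taking first the supports small and then $\omega$ large shows that $J^h$ is a Gram limit. Theorem 1 applies. ∎

## 6. Impossibility for D-invariant models

**Theorem 3 (Lower bound for D-invariant models).** Let the model be D-invariant on $K$. If $D_t\ne0$ for some $t\in K$, then

$$
\liminf_{n\to\infty}\mathsf d_n(K)>0 .
$$

If $D_t=0$ throughout $K$, the model is globally Gaussian on $K$.

The proof finds a holomorphic curve in the model, and shows that a Gaussian approximation would embed this curve isometrically and holomorphically in a Hilbert space. We first rule out such an embedding.

### 6.1 A rigidity lemma

A *positive kernel* on a disc is a function $\Psi(z,w)$, holomorphic in $z$ and $\bar w$, whose matrices $(\Psi(z_i,z_j))$ are all positive semidefinite.

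**Lemma 4.** Let $f_1,\dots,f_p$ be nowhere vanishing holomorphic maps from a disc centred at $0$ into finite-dimensional Hilbert spaces, and let $a_1,\dots,a_p\in\mathbb R$. If a positive kernel satisfies

$$
\Psi(z,z)=\partial\bar\partial\sum_ca_c\log\|f_c(z)\|^2,
$$

then $\Psi=0$.

*Proof.* Apply a unitary to $f_c$, divide by its first coordinate and shrink the disc. We may then assume that $f_c=(1,p_c)$, with $p_c(0)=0$ and $\|p_c\|<1/2$. Put

$$
K_c(z,w)=1+\langle p_c(w),p_c(z)\rangle,\qquad\Phi=\sum_ca_c\log K_c .
$$

A function holomorphic in $z$ and $\bar w$ is determined by its diagonal, so $\Psi=\partial_z\partial_{\bar w}\Phi$.

**Step 1: The kernel has finite rank.** Let $P=\prod_cK_c^2$. Multiplication by $P$ clears all denominators in $\partial_z\partial_{\bar w}\Phi$, so $P\Psi$ is a finite sum of products $u(z)\overline{v(w)}$. By the Schur product theorem, $P-1$ and $(P-1)\Psi$ are positive kernels. Thus

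$$
0\le(\Psi(z_i,z_j))\le((P\Psi)(z_i,z_j)),
$$

and the matrices of $\Psi$ have bounded rank. Its reproducing kernel Hilbert space is therefore finite-dimensional. Hence $\Psi(z,w)=\langle\varphi'(w),\varphi'(z)\rangle$ for a holomorphic map $\varphi$ into some $\mathbb C^N$, with $\varphi(0)=0$. Since $\Phi(z,0)=\Phi(0,w)=0$, we obtain

$$
\sum_ca_c\log K_c(z,w)=\langle\varphi(w),\varphi(z)\rangle.\tag{13}
$$

**Step 2: Passing to an algebraic variety.** Let $X$ be the Zariski closure of the points $x(z)=(\varphi(z),p_1(z),\dots,p_p(z))$. It is irreducible, because the holomorphic functions on a disc form an integral domain. Differentiating (13) in $\bar w$ gives

$$
\sum_ca_c\frac{\langle p'_c(w),x_c\rangle}{1+\langle p_c(w),x_c\rangle}=\langle\varphi'(w),x_0\rangle
$$

for $x=x(z)$. For fixed $w$, clearing the denominators turns this into a polynomial identity in $x$, which then holds on $X$. For $x\in X$ with $\|x\|<1$, no denominator vanishes. Integrating in $\bar w$ from $0$ gives, for these $x$,

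$$
\sum_ca_c\log\big(1+\langle p_c(w),x_c\rangle\big)=\langle\varphi(w),x_0\rangle.\tag{14}
$$

**Step 3: Comparing poles.** Suppose that $\varphi(w)\ne0$ for some $w$. Put $\ell(x)=\langle\varphi(w),x_0\rangle$ and $k_c(x)=1+\langle p_c(w),x_c\rangle$. Any two points of an irreducible variety lie on an irreducible algebraic curve in that variety [20, §6]. Choose such a curve through $x(0)=0$ and $x(w)$, and pass to its compact Riemann surface.

On this surface $\ell$ and the $k_c$ are meromorphic. By (14),

$$
d\ell=\sum_ca_c\,\frac{dk_c}{k_c}
$$

on an open set, and hence everywhere. The right side has at most simple poles. But $\ell$ is not constant, since $\ell(0)=0\ne\ell(x(w))$. It therefore has a pole, at which $d\ell$ has a pole of order at least two. This contradiction shows that $\varphi=0$, and so $\Psi=0$. ∎

### 6.2 Proof of Theorem 3

*Achievability part.* If $D_t=0$, then each $\mathcal D_tL_j$ is orthogonal to the span of the SLDs. It also lies in that span, so it vanishes. Thus $J^h_t=h(0)J_t^1$ is real, and Theorem 2 applies.

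*Impossibility part.* **Step 1: A holomorphic disc in the model.** Choose an open subset of $K$ on which $D_t\ne0$. Near a point of it with the largest number of distinct eigenvalues, the multiplicities are constant and $\lambda_a,P_a$ are $C^1$. Shrink the set again so that $\lambda=(\lambda_1,\dots,\lambda_r)$ has constant rank. Since $P_a(\partial_s\rho)P_a=(\partial_s\lambda_a)P_a$, a direction $s$ is tangent to a level set of $\lambda$ exactly when the diagonal blocks of $\partial_s\rho$ vanish.

Let $\mathcal J$ multiply the block $P_aXP_b$ by $i$ if $a>b$, by $-i$ if $a<b$, and by $0$ if $a=b$. This operator equals $i\operatorname{sgn}A_t$, so it preserves the span of the SLDs. It commutes with $X\mapsto\rho X+X\rho$, so it also preserves $\mathcal T=\{\partial_s\rho:s\in\mathbb R^k\}$. The elements of $\mathcal T$ with vanishing diagonal blocks thus form the $\mathcal J$-invariant space $\mathcal J\mathcal T$. This space is non-zero because $D_t\ne0$.

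Put $\Pi_c=P_1+\dots+P_c$. The states with a fixed spectrum form the manifold of flags $\operatorname{ran}\Pi_1\subset\dots\subset\operatorname{ran}\Pi_{r-1}$, and $\mathcal J$ is its complex structure. The image of a level set of $\lambda$ is therefore a $C^1$ submanifold of positive dimension with complex tangent spaces. Locally it is the graph of a solution of the Cauchy–Riemann equations, so it is a complex submanifold.

Choose in it an immersed holomorphic disc $z\mapsto\rho_{t(z)}$, defined near a closed disc $\overline{\mathbb D}$. Along this disc,

$$
P_a(\bar\partial\rho)P_b=0\qquad(a>b).\tag{15}
$$

**Step 2: The metric on the disc.** The numbers $u_{ab}$ are constant on the disc, and they are positive exactly for $a>b$. Choose $h\ge0$ that vanishes on $[-1,0]$ and satisfies $h(u_{ab})=1/(2u_{ab})$ for $a>b$. By (2) and (15), the form $J^h$ vanishes in the direction $\bar\partial$. In the direction $\partial$, it takes the strictly positive value

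$$
g=\sum_{a>b}\frac{\|P_a(\partial\rho)P_b\|_2^2}{\lambda_b-\lambda_a}=\sum_{c=1}^{r-1}(\lambda_c-\lambda_{c+1})\,\|(I-\Pi_c)(\partial\Pi_c)\Pi_c\|_2^2 .
$$

The second equality uses $P_a(\partial\rho)P_b=(\lambda_b-\lambda_a)P_a(\partial\Pi_c)P_b$ for $b\le c<a$.

Shrinking the disc, let $E_c(z)$ be a holomorphic matrix whose columns form a basis of $\operatorname{ran}\Pi_c$. Let $f_c$ be the exterior product of these columns, so that $\|f_c\|^2=\det E_c^\dagger E_c$. Differentiating this determinant and $\Pi_c=E_c(E_c^\dagger E_c)^{-1}E_c^\dagger$ gives

$$
g=\partial\bar\partial\sum_c(\lambda_c-\lambda_{c+1})\log\|f_c\|^2.\tag{16}
$$

**Step 3: From a Gram limit to a positive kernel.** Suppose that $\liminf_n\mathsf d_n(K)=0$. By Theorem 1, there are $C^1$ maps $Z_m:\overline{\mathbb D}\to\mathbb C^{N_m}$ with

$$
\|\bar\partial Z_m\|\to0,\qquad\|\partial Z_m\|^2\to g
$$

uniformly. Let $R_m$ be the Cauchy transform of $1_{\mathbb D}\bar\partial Z_m$. Then $H_m=Z_m-R_m$ is holomorphic in $\mathbb D$. The Beurling transform is an isometry of $L^2(\mathbb C)$, so, whatever the dimension $N_m$,

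$$
\|\partial R_m\|_{L^2(\mathbb C)}=\|\bar\partial Z_m\|_{L^2(\mathbb D)}\to0 .
$$

Hence $\|H_m'\|^2\to g$ in $L^1(\mathbb D)$. By the mean value inequality, the positive kernels $\langle H'_m(w),H'_m(z)\rangle$ are locally uniformly bounded. Montel's theorem gives a limit $\Psi$, which is a positive kernel with $\Psi(z,z)=g(z)>0$. This contradicts (16) and Lemma 4. ∎

### 6.3 The exact range of Q-LAN

**Corollary 1.** Let the model be D-invariant near $t_0$, with $D_{t_0}\ne0$. Suppose that the closed balls of radius $R_n/\sqrt n$ about $t_0$ lie in $\Theta$. Then

$$
\Delta\big(\rho^{\otimes n}_{t_0+s/\sqrt n},G[s,\tilde J_{t_0}^{-1}]\;\big|\;|s|\le R_n\big)\to0\quad\Longleftrightarrow\quad R_n=o(\sqrt n).
$$

If $R_n\ne o(\sqrt n)$, the distance fails to vanish for every other sequence of Gaussian systems and displacement maps as well.

*Proof.* If $R_n\ne o(\sqrt n)$, the parameter sets contain a fixed ball along a subsequence, and Theorem 3 applies.

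Conversely, apply Lemma 3 to $F(t)=Y_{t_0}(t-t_0)$ on a ball of radius $r$ about $t_0$. By Lemma 1, the supremum in (9) tends to zero with $r$. If $R_n=o(\sqrt n)$, the limiting distance is therefore at most $C\epsilon^{1/4}$ for every $\epsilon$. ∎

## 7. Impossibility for models with varying spectrum

A second obstruction needs no D-invariance. The temperature of a Gaussian mode cannot depend on $t$, whereas the eigenvalue ratios of $\rho_t$ usually do. Say that the model has *varying spectrum* on $K$ if no ratio of two ordered eigenvalues equals a constant other than $1$ on a non-empty open subset of $K$.

**Theorem 4 (Models with varying spectrum).** A model with varying spectrum on $K$ is globally Gaussian on $K$ if and only if it is infinitesimally real on $K$.

*Proof.* By Theorem 2, it suffices to rule out a globally Gaussian model for which some $J^h$, with $h$ real, is not real on an open subset of $K$.

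Shrink this set so that the multiplicities are constant and the number of distinct values among the $u_{ab}$ is maximal. By (2),

$$
J_t^h=\sum_\nu h(\upsilon_\nu(t))\,q_\nu(t)\qquad\text{for all }h,
$$

where the $\upsilon_\nu$ are pointwise distinct $C^1$ functions and the $q_\nu$ are continuous and positive semidefinite. The matrix belonging to the function $0$ is real. Hence some $q=q_\nu$, with $\upsilon=\upsilon_\nu\ne0$, has $\operatorname{Im}q\ne0$ on an open set. Since the spectrum varies, this set contains a point with $d\upsilon\ne0$.

At that point choose a vector $e$ outside $\ker d\upsilon\cup\ker\operatorname{Im}q$, and then $e'$ with $e^T(\operatorname{Im}q)e'\ne0$. On the plane through the point spanned by $e$ and $e'$, take local coordinates $(x,y)\in[-b,b]^2$ with $\upsilon=u_0+x$. For small $b$, the entry $\operatorname{Im}q_{xy}$ is bounded away from zero, and the other functions $\upsilon_\nu$ stay away from $u_0$.

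Let $h(u)=\max(0,1-|u-u_0|/\eta)$ and $Q=[-\eta,\eta]\times[-b,b]$, with $\eta$ small. For every $C^1$ map $Z$ and every $p\in\partial Q$, Stokes' theorem gives

$$
2\Big|\int_Q\operatorname{Im}\langle\partial_xZ,\partial_yZ\rangle\Big|=\Big|\oint_{\partial Q}\operatorname{Im}\langle Z-Z(p),dZ\rangle\Big|\le\Big(\oint_{\partial Q}\|dZ\|\Big)^2 .
$$

The outer terms depend only on $\operatorname{Gr}(Z)$, so the inequality passes to the Gram limit $J^h$. Its left side is then at least $c\eta$ for some $c>0$. Since $J^h$ vanishes on the two sides $x=\pm\eta$, its right side is $O(\eta^2)$. This is impossible for small $\eta$. ∎

## 8. Applications.

### 8.1 Qubit models

**Corollary 2.** A qubit model is globally Gaussian on $K$ if and only if $D_t=0$ throughout $K$.

*Proof.* The spectrum of $A_t$ is $\{0,\pm r_t\}$, where $r_t$ is the length of the Bloch vector. For odd $h$, the matrix $J_t^h$ is therefore a multiple of $D_t$. If $D_t$ vanishes, Theorem 2 applies.

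Otherwise, choose a ball on which $D_t\ne0$. If $r_t$ is constant on a smaller ball, then $k=2$ and the model is there an open piece of a sphere. Such a model is D-invariant, so Theorem 3 applies. If there is no such smaller ball, Theorem 4 applies. ∎

In particular, the disc of Bloch vectors $(t_1,0,t_2)$ is globally Gaussian on every $K$, while no ball in the full qubit model is.

For this disc, the number of modes must diverge. Otherwise, along a subsequence, the spectra of the $A_n$ would converge to a finite set $E$. Choose $t\in K$ with $|t|\notin E\cup\{0\}$, and choose $h\ge0$ vanishing near $E$ with $h(|t|)>0$. Then $J_t^h\ne0$ by (2), whereas $h(A_n)=0$ eventually. This contradicts (12).

### 8.2 A globally Gaussian qutrit with incompatible parameters

Fix $r\in(0,1)$ and a closed disc $K\subset\mathbb C$. Let $\psi_z$ be the unit vector proportional to $(1,z)$. Define

$$
\rho_z=p(z)\Big(\frac{1-r}2I_2+r|\psi_z\rangle\langle\psi_z|\Big)\oplus\big(1-p(z)\big),\qquad p(z)=c\,(1+|z|^2)^2,
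$$

with $c>0$ so small that $p<1$ on $K$. Formula (2) gives

$$
v^\dagger J^h_zv=\frac{2r^2p}{(1+|z|^2)^2}\Big[h(r)|\partial_vz|^2+h(-r)|\partial_v\bar z|^2\Big]+h(0)\frac{|\partial_vp|^2}{p(1-p)}.
$$

The first coefficient is the constant $2cr^2$. By (6), the map

$$
F(z)=\big(2r\sqrt c\,z,\;2\arcsin\sqrt{p(z)}\big)\in\mathbb C_r\oplus\mathbb R
$$

satisfies $dF^Th(A)dF=J^h$ for all $h$. By Lemmas 1 and 3, $\rho_z^{\otimes n}$ is asymptotically equivalent on all of $K$ to $G_A[\sqrt nF(z)]$, which consists of one thermal mode and one classical variable.

The D-matrix of this model vanishes nowhere. Thus D-invariance cannot be dropped from Theorem 3, the varying spectrum cannot be dropped from Theorem 4, and Corollary 2 fails in dimension three.

### 8.3 Storage in a Gaussian system

**Corollary 3.** Suppose that the model is not globally Gaussian on $K$. Then there are $\epsilon,\delta>0$ with the following property for all large $n$. For every Gaussian system and every map $f$, at least one of the conversions

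$$
\rho_t^{\otimes n}\longrightarrow G_A[f(t)],\qquad G_A[f(t)]\longrightarrow\rho_t^{\otimes\lfloor(1-\epsilon)n\rfloor}
$$

has worst-case error at least $\delta$ on $K$.

*Proof.* By Theorem 1, $\delta=\frac13\liminf_n\mathsf d_n(K)$ is positive. Choose $\epsilon$ with $C\epsilon^{1/4}<\delta$ in the last assertion of Lemma 3. If both errors were below $\delta$ along a subsequence, restoring the missing copies would give $\liminf_n\mathsf d_n(K)\le2\delta$, a contradiction. ∎

## 9. Conclusion

| Full-rank model | This work, on fixed sets | Earlier results |
|---|---|---|
| D-invariant | Globally Gaussian iff $D\equiv0$ | Local radius $n^x$, $x<1/9$, non-degenerate spectrum [1, 3] |
| Qubit | Globally Gaussian iff $D\equiv0$ | Local radius $n^x$, $x<1/4$, non-degenerate spectrum [2] |
| Real or one-parameter | Always globally Gaussian | Global for classical models [9, 10] |
| Varying spectrum | Globally Gaussian iff infinitesimally real | Local [3] |

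*Table 2. The range of the Gaussian approximation.*

The equivalence on which the estimator of [1] rests extends to every shrinking neighbourhood. For a D-invariant model with non-zero D-matrix it extends to no fixed neighbourhood, even with the freedom that makes the classical equivalence global. Any reduction of such a model to an equivalent Gaussian shift family must therefore be preceded by localization, whereas a real model is equivalent to a single Gaussian family on the whole set.

Our lower bounds come from compactness arguments. They give a positive constant depending on the model and on $K$, but no value for it. Likewise, Theorem 2 and Corollary 1 give no rate of convergence. States of deficient rank are not covered.

## Appendix A. Proof of Proposition 1

The channels are obtained by averaging an approximate representation, a device familiar from the stability theory of amenable groups [21].

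Put $\hbar=n^{-1/2}$, $\rho=\rho_t$ and $\rho'=\rho_{t+\hbar s}$. All estimates below are uniform in $t\in K$ and $|s|\le L$. Identify $\mathsf H_t$ with the space $\mathfrak h$ of traceless Hermitian matrices through $\xi\mapsto\xi-\operatorname{Tr}\rho\xi$. In this appendix, $|\xi|$ is the Hilbert–Schmidt norm and $e_1,\dots,e_m$ is an orthonormal basis of $\mathfrak h$. The symplectic form and the characteristic function of $G_{A_t}[Y_ts]$ are

$$
\sigma(\xi,\eta)=\frac1{2i}\operatorname{Tr}\rho[\xi,\eta],\qquad\gamma(\xi)=\exp\Big(i\operatorname{Tr}(\partial_s\rho)\xi-\tfrac12\operatorname{Var}_\rho\xi\Big).
$$

**Step 1: Two algebras.** Represent the algebra $\mathcal A$ of the Gaussian system on $L^2(\mathfrak h)$ by

$$
(W(\xi)f)(p)=e^{-i\sigma(p,\xi)}f(p+\xi).
$$

Let $\mathcal B$ be the von Neumann algebra generated by the translations $(R(g)f)(x)=f(xg)$ on $L^2(SU(d))$. Normalize the Haar measure to be $j(\hbar p)\,dp$ in the coordinates $x=e^{i\hbar p}$, with $j(0)=1$. The characteristic function $\chi$ of a normal functional $\omega$ is $\omega(W(\xi))$ on $\mathcal A$, and $\omega(R(g))$ on $\mathcal B$.

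The map $R(g)\mapsto g^{\otimes n}$ extends to a normal homomorphism $\pi$ from $\mathcal B$ onto the permutation-invariant operators. Since $\mathcal B$ is a direct sum of matrix algebras, $\pi$ has a homomorphic section $\iota$. Let $\mathcal E$ be the average over permutations. The map

$$
X\mapsto\iota(\mathcal E(X))+d^{-n}(\operatorname{Tr}X)\,(I-\iota(I))
$$

is unital and completely positive, and its predual sends $\operatorname{Tr}\rho'^{\otimes n}\pi(\cdot)$ to $\rho'^{\otimes n}$. The $n$-copy family is thus equivalent to the family on $\mathcal B$ with characteristic function $\chi_n(g)=(\operatorname{Tr}\rho'g)^n$.

**Step 2: A bound on the trace norm.** On $\mathfrak h$, put $\nabla_l=\partial_l-i\sigma(e_l,p)$. On $SU(d)$, put

$$
\nabla_lf(x)=\frac d{d\tau}f(e^{i\tau\hbar e_l}x)\Big|_{\tau=0}-\frac i\hbar(\operatorname{Tr}\rho e_l)f(x).
$$

These operators commute with $W(\xi)$ and $R(g)$, respectively.

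For a function on $SU(d)$, write $\tilde f(\xi)=e^{-i\operatorname{Tr}\rho\xi/\hbar}f(e^{i\hbar\xi})$ on a chart $|\hbar\xi|\le\delta_0$, with $\delta_0$ a small constant. On $\tilde f$, the operator $\nabla_l$ acts as

$$
a_l(\hbar\xi)\cdot\partial+\frac i\hbar\operatorname{Tr}\rho\,(a_l(\hbar\xi)-e_l),
$$

where $a_l$ is smooth and $a_l(0)=e_l$. Its coefficients and all their derivatives are $O(1+|\xi|)$. The Sobolev inequality on $|\xi|\le1$ therefore bounds the value of $f$ at the identity by $C\sum_\alpha\|\nabla^\alpha f\|_2$. The sum runs over words of length at most $m$, and $C$ is independent of $n$. The same bound holds on $\mathfrak h$.

Let $B$ be a finite linear combination of the generators of either algebra. Then $\omega(B)$ is the value of $B\chi$ at the identity, and $\|\nabla^\alpha B\chi\|_2\le\|B\|\,\|\nabla^\alpha\chi\|_2$. The Kaplansky density theorem gives

$$
\|\omega\|_1\le C\sum_{|\alpha|\le m}\|\nabla^\alpha\chi\|_2.\tag{17}
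$$

**Step 3: The $n$-copy characteristic function.** On the chart,

$$
\log\tilde\chi_n(\xi)=\frac i\hbar\operatorname{Tr}(\rho'-\rho)\xi-\tfrac12\operatorname{Var}_{\rho'}\xi+\hbar^{-2}r(\hbar\xi),
$$

where $r$ has uniformly bounded derivatives and $r(x)=O(|x|^3)$. The eigenvalues of $\rho'$ are bounded below. Hence, for small $\delta_0$, each derivative of $\tilde\chi_n$ is bounded by a polynomial times $e^{-c|\xi|^2}$. Also, $\tilde\chi_n-\gamma\to0$ with all derivatives on compact sets.

For central elements $\zeta$ we have $\chi_n(\zeta g)=\zeta^n\chi_n(g)$. Outside the $d$ central translates of the chart, $|\operatorname{Tr}\rho'g|\le1-c$, so that region makes an exponentially small contribution to (17).

**Step 4: The channels.** Fix a real function $\varphi\in C_c^\infty(\mathfrak h)$ with $\int\varphi^2=1$, and put $w(\xi)=\int\varphi(p)\varphi(p+\xi)\,dp$.

Let $U(p)=e^{-i\operatorname{Tr}\rho p/\hbar}(e^{i\hbar p})^{\otimes n}$. The map $(V\psi)(p)=\varphi(p)U(p)\psi$ is an isometry. Thus $B\mapsto V^\dagger(B\otimes I)V$, for $B\in\mathcal A$, is the dual of a channel from $n$ qudits to the Gaussian system. The output has characteristic function

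$$
\int\varphi(p)\varphi(p+\xi)\,e^{-i\sigma(p,\xi)}\operatorname{Tr}\big[\rho'^{\otimes n}U(p)^\dagger U(p+\xi)\big]\,dp .
$$

For bounded $p$ and $\xi$, the Baker–Campbell–Hausdorff formula gives

$$
U(p)^\dagger U(p+\xi)=e^{i\sigma(p,\xi)+O(\hbar)}\,U(\xi+O(\hbar)),
$$

and the remainders stay $O(\hbar)$ after differentiation. By Step 3, the output characteristic function differs from $w\gamma$ by a term that tends to zero with all derivatives, within a fixed compact support.

For the reverse direction, define an $\mathcal A$-valued function on $SU(d)$ by

$$
M(\zeta e^{i\hbar p})=d^{-1/2}\zeta^n\,j(\hbar p)^{-1/2}\varphi(p)\,e^{i\operatorname{Tr}\rho p/\hbar}\,W(p)\qquad(\zeta^d=1),
$$

and by zero elsewhere. For large $n$, the $d$ supports are disjoint and $\int M^\dagger M=I$. As before, the isometry $\psi\mapsto M(\cdot)\psi$ defines a channel. Its dual sends $R(g)$ to $\int M(x)^\dagger M(xg)\,dx\in\mathcal A$.

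The output characteristic function satisfies $\chi(\zeta g)=\zeta^n\chi(g)$, and it is supported where $g=\zeta e^{i\hbar\xi}$ with $\xi$ bounded. Define $p'$ by $e^{i\hbar p'}=e^{i\hbar p}e^{i\hbar\xi}$, so that $p'=p+\xi-\frac\hbar{2i}[p,\xi]+O(\hbar^2)$. Then

$$
\tilde\chi(\xi)=\int\varphi(p)\varphi(p')\sqrt{\frac{j(\hbar p)}{j(\hbar p')}}\;e^{i\operatorname{Tr}\rho(p'-p-\xi)/\hbar+i\sigma(p,p')}\,\gamma(p'-p)\,dp .
$$

The phase is $O(\hbar)$, so again $\tilde\chi-w\gamma\to0$ with all derivatives.

**Step 5: Conclusion.** By (17) and Steps 3 and 4, the error of each channel is at most

$$
C\sum_{|\alpha|\le m}\big\|(1+|\xi|)^m\,\partial^\alpha\big((1-w)\gamma\big)\big\|_2+o(1),
$$

where $C$ does not depend on $\varphi$. Replacing $\varphi(p)$ by $\eta^{m/2}\varphi(\eta p)$ replaces $w(\xi)$ by $w(\eta\xi)$. Since $w(0)=1$, the sum tends to zero as $\eta\to0$, uniformly in $t$ and $s$. ∎
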